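# Factorized AdaBoost.MH Can Need $K^3$ Examples Where AdaBoost.MH Needs $K\log K$

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized AdaBoost.MH shares one binary classifier among all $K$ classes in each round. Zou and Xu (2026) proved that it reduces the training error at the rate of AdaBoost.MH, up to a constant factor, when the pseudo-labels it generates are weakly learnable. We show that this equivalence extends neither to the test error nor to the one-against-all weak learning condition, which is all that AdaBoost.MH requires. In our example, the input is the one-hot label followed by independent random bits. With decision stumps, AdaBoost.MH learns it exactly from $O(K\log K)$ examples. For sample sizes as large as $K^{3-o(1)}$, the test accuracy of Factorized AdaBoost.MH tends to zero **at every stopping time**, for both sign and argmax prediction, although its base learner is exact. Under the one-against-all condition with edge $\delta$ and polynomially bounded parameters, the factorized algorithm needs $\Omega(K^3/\delta^2)$ examples and $\Omega(K^2\log K/\delta^2)$ rounds in the worst case. The first bound is tight up to one logarithmic factor, and the second up to a constant.

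## 1 Introduction

The theory of boosting draws two conclusions from a weak learning condition. The training error vanishes after few rounds, and the combined classifier has large margins and therefore generalizes (Schapire et al., 1998). When one boosting algorithm is offered as a replacement for another, both conclusions matter.

For $K$ classes, AdaBoost.MH (Schapire and Singer, 1999) chooses a separate binary classifier for each class in every round. Kégl (2013) proposed base classifiers of the form
$$\mathbf h(x)=\alpha\,\mathbf v\,\varphi(x),$$
with one binary classifier $\varphi$ and a vote vector $\mathbf v\in\{\pm1\}^K$. Fixing $\mathbf v$ produces a binary problem with pseudo-labels and a reduced total weight. Kégl (2014) asked whether some $\mathbf v$ always preserves enough weight. Zou et al. (2024) showed that $\max\{1/n,1/\sqrt{2K}\}$ can be preserved on $n$ examples. Zou and Xu (2026) then found the exact minimax value, which always exceeds $1/3$. They deduced that about $18\ln(nK)/\delta^2$ rounds suffice, against $2\ln(nK)/\delta^2$ for AdaBoost.MH.

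Their minimax value is exact, but the resulting comparison could be strengthened in two ways. One could assume weak learnability only for the $K$ one-against-all labelings, as the analysis of AdaBoost.MH does. One could also compare test errors.

This paper shows that neither extension holds, and determines the loss. Consider the input
$$x=(\text{signed one-hot label},\ \text{independent random bits}).$$
Each one-against-all problem is solved by a single decision stump, and AdaBoost.MH finds all these stumps in its first round from $2K\ln K$ examples. With a suitable number of random bits, Factorized AdaBoost.MH misclassifies almost every test point until $n$ is nearly $K^3$.

The reason is that a vote vector can collect the chance correlations of one random bit with all $K$ classes. Together with the all-one vote vector, this gives an edge of order $\sqrt{K/n}$ under every weight matrix. A label coordinate concerns only one class, and its average effect is of order $1/K$. We turn this comparison into a statement about the whole run. For sign prediction we use a margin bound. For argmax prediction we use a change of measure in the early rounds and anti-concentration in the later rounds.

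Thus factorization can cost a factor $K^{2-o(1)}$ in sample size, and early stopping does not remove the cost. The same example without random bits shows that it can cost a factor of order $K^2$ in the guaranteed number of rounds.

Section 2 fixes the setting, Section 3 states the theorems, Section 4 outlines the lower bounds, and Section 5 concludes. Appendix A discusses earlier work. Appendices B, C and D contain the proofs.

## 2 Problem Setup

**Notations.** We write $[p]=\{1,\dots,p\}$, $\operatorname{avg}$ for a uniform average, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-one vector. We set $\operatorname{sign}(0)=+1$. The letter $C$ denotes a constant that may change between occurrences.

Example $x_i$ has class $c_i\in[K]$. The label matrix $\mathbf Y$ has $Y_{ij}=+1$ if $j=c_i$, and $Y_{ij}=-1$ otherwise. Let $\mathcal H$ be a finite class of $\{\pm1\}$-valued classifiers, closed under negation.

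As in Zou and Xu (2026), boosting starts from $W^{(1)}_{ij}=1/(nK)$. Round $t$ chooses a $\{\pm1\}^K$-valued classifier $\mathbf u_t$ and sets
$$\gamma_t=\sum_{i,j}W^{(t)}_{ij}Y_{ij}\,\mathbf u_t(x_i)_j,\qquad \alpha_t=\operatorname{artanh}\gamma_t,\qquad \mathbf f^{(t)}=\sum_{t'\le t}\alpha_{t'}\mathbf u_{t'} .$$
The next weights are proportional to $\exp(-Y_{ij}f^{(t)}_j(x_i))$. **AdaBoost.MH** maximizes the edge $\gamma_t$ over $\mathcal H^K$. **Factorized AdaBoost.MH** maximizes it over $\{\mathbf v\varphi:\mathbf v\in\{\pm1\}^K,\varphi\in\mathcal H\}$. Ties are broken arbitrarily. If $\gamma_t=1$, the algorithm stops and outputs $\mathbf u_t$.

Put $A_T=\sum_{t\le T}\alpha_t$. The exponential loss satisfies the usual identity
$$R_T:=\frac1{nK}\sum_{i,j}e^{-Y_{ij}f^{(T)}_j(x_i)}=\prod_{t\le T}\sqrt{1-\gamma_t^2}=\prod_{t\le T}\frac1{\cosh\alpha_t}.$$
Concavity of $\tanh$ gives $\ln\cosh\alpha\ge\frac12\alpha\tanh\alpha$ for $\alpha\ge0$. Hence, if all edges are at least $\gamma>0$,
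$$R_T\le e^{-\gamma A_T/2}\le e^{-\gamma^2T/2}.\tag{2.1}$$

A labeling $y\in\{\pm1\}^n$ is *$\delta$-weakly learnable* if, for every distribution $p$ on $[n]$, some $\varphi\in\mathcal H$ has $\sum_ip_iy_i\varphi(x_i)\ge\delta$.

**Assumption 2.1 (One-against-all Condition).** Every column of $\mathbf Y$ is $\delta$-weakly learnable.

This suffices for AdaBoost.MH. The factorized analysis applies weak learnability to the pseudo-labels $\operatorname{sign}(\sum_jW_{ij}Y_{ij}v_j)$, which need not form a column of $\mathbf Y$.

For a test example $x$ with class $c$ and signed one-hot label $\mathbf y$, define
$$\operatorname{acc}_{\rm sign}(\mathbf f)=\mathbb P[\operatorname{sign}\mathbf f(x)=\mathbf y],\qquad \operatorname{acc}_{\max}(\mathbf f)=\mathbb P[\arg\max_jf_j(x)=c],$$
where the argmax takes the smallest index in a tie. Clearly $\operatorname{acc}_{\rm sign}\le\operatorname{acc}_{\max}$. Zou and Xu (2026) use the sign predictor.

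In our examples the inputs have $\pm1$ coordinates, and $\mathcal H$ consists of the decision stumps $\pm x_k$ and $\pm1$. Some results also cover trees. We call a run an **$N$-node run** if every $\mathbf u_t$ has two properties:

- it is a decision tree with at most $N$ inner nodes, each testing one coordinate, and with leaves in $\{\pm1\}^K$;
- its edge is at least that of the best factorized stump.

Factorized AdaBoost.MH with stumps gives a $1$-node run. The Hamming trees of Kégl (2013), which are grown from the best factorized stump, give $N$-node runs. The constant classifier $-\mathbf 1$ has initial edge $1-2/K$, so every such run satisfies
$$R_T\le R_1\le 2/\sqrt K.\tag{2.2}$$

## 3 Main Theorems

Let $K\ge3$ and $r\ge1$. Divide $M=rK$ *categories* into $K$ classes of $r$ categories each, and let $c(a)$ be the class of category $a$. Let $e(a)\in\{\pm1\}^M$ be the signed one-hot encoding of $a$. The distribution $P_{K,r,D}$ draws $a\in[M]$ and $z\in\{\pm1\}^D$ independently and uniformly, and outputs
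$$x=(e(a),z)\quad\text{with class }c(a).$$
For $r=1$ the input contains its own label. Unless stated otherwise, the sample consists of $n$ independent draws $x_i=(e(a_i),z_i)$.

**Proposition 3.1 (Properties of the Example).**

1. Every sample satisfies Assumption 2.1 with $\delta=1/(2r-1)$.
2. If $r=1$ and $n\ge2K\ln K$, then with probability at least $1-1/K-2KD2^{-n}$, AdaBoost.MH stops after one round with $\operatorname{acc}_{\rm sign}=1$.
3. If $D\ge32n^2\ln n$, then with probability at least $1-n^{-2}$, every labeling of the sample is $1/\sqrt{2n}$-weakly learnable.

**Theorem 3.2 (Lower Bound for the Sign Predictor).** Let $N\ge1$, $n\ge16K\ln K$ and $D\ge256(n/K)\ln(nK)$. With probability at least $1-4/K$, every $N$-node run satisfies
$$\sup_{T\ge1}\operatorname{acc}_{\rm sign}(\mathbf f^{(T)})\le C\left(N\sqrt{\frac{n}{r^2K^3}}+\sqrt{\frac{N\ln(M+D)}K}+K^{-1/4}\right),$$
where $C$ is an absolute constant.

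This leaves open whether the true class still receives the largest score at a well-chosen stopping time. The next theorem rules that out.

**Theorem 3.3 (Lower Bound for the Argmax Predictor).** Let $K\to\infty$, with $r$ bounded by a fixed power of $K$. Suppose that
$$\frac n{M\ln K}\to\infty,\qquad 256\,\frac nK\ln(nK)\le D=o\big(\min\{n,M^2\}\big).$$
Then Factorized AdaBoost.MH with stumps satisfies
$$\sup_{T\ge1}\operatorname{acc}_{\max}(\mathbf f^{(T)})\to0\quad\text{in probability}.$$
The same holds with the initial weights of Kégl (2013), which are $\frac1{2n}$ on true labels and $\frac1{2n(K-1)}$ on false labels.

An admissible $D$ exists whenever $n=o(r^2K^3/\ln K)$. Removing the random bits gives a lower bound on the convergence rate itself.

**Theorem 3.4 (Lower Bound on the Number of Rounds).** Let $K\ge16$, $1\le N\le K/10$ and $D=0$, and let the sample contain one example of each category. If an $N$-node run has $\operatorname{sign}f^{(T)}_j(x_i)=Y_{ij}$ for all $i,j$, then
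$$T\ge\frac{r^2K^2\ln K}{800N^2}.$$

Standard margin arguments show that these bounds are nearly the worst possible.

**Theorem 3.5 (Upper Bounds).** Consider any distribution and any finite $\mathcal H$. With probability at least $1-2/(nK)$, if the sample satisfies Assumption 2.1, then both of the following hold with an absolute constant $C$.

1. For all $T\ge4\ln(nK)/\delta^2$, AdaBoost.MH has zero training error and
$$1-\operatorname{acc}_{\rm sign}(\mathbf f^{(T)})\le C\,\frac{K\ln|\mathcal H|\,\ln(nK)}{\delta^2n}.$$
2. For all $T\ge4K^2\ln(nK)/\delta^2$, Factorized AdaBoost.MH has zero training error and
$$1-\operatorname{acc}_{\rm sign}(\mathbf f^{(T)})\le C\,\frac{K^2(K+\ln|\mathcal H|)\ln(nK)}{\delta^2n}.$$

When $n$, $|\mathcal H|$ and $1/\delta$ are polynomial in $K$, we obtain the following worst-case comparison for the sign predictor under Assumption 2.1.

| | Rounds to zero training error | Examples for test error $1/2$ |
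|---|---|---|
| AdaBoost.MH, upper bound | $O(\ln K/\delta^2)$ | $O(K\ln^2K/\delta^2)$ |
| Factorized, upper bound | $O(K^2\ln K/\delta^2)$ | $O(K^3\ln K/\delta^2)$ |
| Factorized, lower bound | $\Omega(K^2\ln K/\delta^2)$ | $\Omega(K^3/\delta^2)$ |

**Remark 3.6.** For a concrete instance, take $r=1$ and $D=\lfloor K^2/\ln K\rfloor$. With probability tending to one, AdaBoost.MH is exact once $n\ge2K\ln K$. The argmax accuracy of the factorized algorithm tends to zero, at every stopping time, for any $n$ between $K^2$ and $K^3/\ln^3K$.

We now compare with Zou and Xu (2026). Their theorem is consistent with Theorem 3.4, because the two results assume weak learnability of different labelings. The gap in test error, however, occurs even under their hypothesis. Take $r=1$, $16K\ln K\le n=o(K^3)$ and $D=\lceil32n^2\ln n\rceil$. By Proposition 3.1, every possible pseudo-labeling is weakly learnable, so their convergence bounds apply to both algorithms with the same $\delta$. Nevertheless, with probability tending to one, **the sign predictor has test accuracy $1$ for AdaBoost.MH and $o(1)$ for Factorized AdaBoost.MH**.

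## 4 Proof Sketch of the Lower Bounds

Write $m=n/K$ and $\gamma_0=1/(10\sqrt m)$, and let $n_j$ be the number of examples of class $j$. The first lemma says that the random bits always supply a large edge.

**Lemma 4.1 (Edge of the Random Bits).** Let $n\ge16K\ln K$ and $D\ge256m\ln(nK)$. With probability at least $1-3/K$, all $n_j$ lie in $[m/2,2m]$, and every normalized weight matrix admits a factorized stump with edge at least $\gamma_0$.

As in Zou and Xu (2026), we combine the all-one vote vector with a family of random vote vectors. Here the vote for class $j$ is the majority value of a random bit within that class.

The second lemma says that the category has little influence on the scores, whichever base classifiers are selected.

**Lemma 4.2 (Influence of the Category).** Let $a,a'$ be independent uniform categories. For every $N$-node run with finite coefficients, every $T$ and every $z$,
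$$\mathbb E_{a,a'}\big\|\mathbf f^{(T)}(e(a),z)-\mathbf f^{(T)}(e(a'),z)\big\|_\infty\le 4NA_T/M.$$

By Lemma 4.1 and (2.1)–(2.2), most training scores lie below $-\gamma_0A_T/4$. Each single score is simple enough to generalize, so most test scores are similarly negative. By Lemma 4.2, inserting the correct category raises a score by only $O(NA_T/M)$ on average. This cannot change its sign when $N/M\ll\gamma_0$, which gives Theorem 3.2.

Argmax prediction is harder, because an arbitrarily small signal can decide between nearly tied classes. We divide the run into three stages.

1. During the first $\sqrt K$ rounds, almost no category coordinate has been read.
2. While $\gamma_0(A_T-\alpha_1)$ is small, the decrease of the loss forces many scores to correlate with nearly orthogonal directions in $z$. On a fresh point, one of these scores exceeds that of the true class.
3. Later, most pairs of classes are separated on the sample. The difference of their scores must then depend on many random bits, so it is rarely small enough for the category to matter.

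Appendix B gives the complete arguments.

## 5 Conclusion

The equivalence between AdaBoost.MH and its factorized version is specific to the training error under weak learnability of pseudo-labels. Under the one-against-all condition, the worst-case number of rounds grows by a factor of order $K^2$. The sample size can grow from $K\log K$ to nearly $K^3$, even when the input contains the label.

Our sample bounds are asymptotic, with large constants, and a logarithmic gap remains. We have not proved the argmax bound for trees or for larger $D$. Real-valued vote vectors are also outside our analysis.

## A Related Works

**Convergence of Factorized AdaBoost.MH.** Kégl (2014), Zou et al. (2024) and Zou and Xu (2026) study the weight that survives the reduction to a binary problem, with the aim of bounding the training error. The extremal examples of Zou and Xu are single weight matrices, whereas ours concern complete runs. We know of no earlier lower bound on the test error of this algorithm.

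**Sharing features.** Factorized stumps generate the unit ball of an $\ell_1/\ell_\infty$ norm, and this norm is known to be harmful when features are not shared. Negahban and Wainwright (2009) prove this for support recovery with two regression tasks. Kolar et al. (2011) study many tasks in a Normal means model, where a row with few nonzero means competes in $\ell_1$ norm with rows of noise. That is the same mechanism as our comparison of $1/K$ with $\sqrt{K/n}$, and it is the closest precedent we know. Those works concern the support of a convex estimator. We prove failure of prediction for every iterate of a greedy algorithm, including iterates that use the informative features.

ShareBoost (Shalev-Shwartz et al., 2011) selects features by a closely related rule. Its authors also give an example containing a one-hot label. There the competing shared features are informative, so preferring them is an advantage.

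**Generalization of boosting.** Theorem 3.5 uses the sampling argument of Schapire et al. (1998) in the minimum-margin form of Breiman (1999). Binary AdaBoost is suboptimal by a logarithmic factor (Høgsgaard et al., 2023), and a matching upper bound is known (Høgsgaard, 2026). The loss caused by factorization is polynomial in $K$. The second-moment comparison of a mixture with a product measure in Appendix B.3 is a standard device from signal detection (Ingster and Suslina, 2003).

## B Proof of the Lower Bounds

Besides elementary concentration inequalities, we use the following results.

**(F1)** A sum $S$ of $p$ independent uniform signs has $\mathbb E|S|\ge\sqrt{p/2}$ (Szarek, 1976).

**(F2)** Let $\mathcal T$ be a finite class of $\pm1$-valued functions, and let $\psi:\mathbb R\to[0,1]$ be $1/\theta$-Lipschitz. With probability at least $1-\varepsilon$, every $G$ in the convex hull of $\mathcal T$ satisfies
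$$\mathbb E\psi(G(x))\le\operatorname{avg}_i\psi(G(x_i))+\frac2\theta\sqrt{\frac{2\ln|\mathcal T|}n}+\sqrt{\frac{\ln(1/\varepsilon)}{2n}}.$$
This is the Rademacher bound with contraction and Massart's lemma (Koltchinskii and Panchenko, 2002; Mohri et al., 2018).

**(F3)** Take a class of sets of VC dimension $d$ and $p$ independent samples. With probability at least $1-e^{-2pu^2}$, all empirical frequencies are within $C\sqrt{d/p}+u$ of their probabilities (Vershynin, 2018, Theorem 8.3.23, with McDiarmid's inequality).

**(F4)** A $p\times D$ matrix of independent uniform signs has operator norm at most $C(\sqrt p+\sqrt D+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).

**(F5)** Let $z$ be a uniform sign vector, let $w\ne0$, and let $I$ be a closed interval of length $\ell\ge0$. If $q$ entries of $w$ exceed $\ell$ in absolute value, then $\mathbb P[\langle w,z\rangle\in I]\le q^{-1/2}$ (Erdős, 1945). In all cases, the Berry–Esseen theorem gives $\mathbb P[\langle w,z\rangle\in I]\le(\ell+2\|w\|_\infty)/\|w\|$.

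Throughout, put $S_{jk}=\sum_{i:c_i=j}z_{ik}$.

### B.1 Proof of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* By Chernoff's bounds, all $n_j$ lie in $[m/2,2m]$ except with probability $2Ke^{-m/8}\le2/K$. Condition on categories for which this holds.

Define vote vectors by $v^k_j=\operatorname{sign}S_{jk}$, and put $\mu=1/(2\sqrt m)$. If $c_i=j$, then symmetry and (F1) give
$$\mathbb E[v^k_jz_{ik}]=\frac{\mathbb E|S_{jk}|}{n_j}\ge\frac1{\sqrt{2n_j}}\ge\mu.$$
If $c_i\ne j$, this expectation is zero. Let
$$\mathbf G(x)=\frac1D\sum_{k=1}^D\mathbf v^kz_k-\frac\mu2\mathbf 1 .$$
For fixed $i,j$, the terms $v_j^kz_{ik}$ are independent over $k$. Hoeffding's inequality yields
$$\mathbb P[Y_{ij}G_j(x_i)<\mu/4]\le e^{-D\mu^2/32}\le(nK)^{-2}.$$
Thus, except with probability $1/(nK)$, all $Y_{ij}G_j(x_i)$ are at least $\mu/4$.

The function $\mathbf G$ is a nonnegative combination of factorized stumps with total coefficient $1+\mu/2\le5/4$. Averaging against any weight matrix shows that one of these stumps has edge at least $\mu/5=\gamma_0$. $\square$

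*Proof of Lemma 4.2.* The two inputs differ only in coordinates $a$ and $a'$. The tree $\mathbf u_t$ contains a test of one of them with probability at most $2N/M$. Its two outputs differ by at most $2$ in the maximum norm, and they agree if it contains no such test. Multiply by $\alpha_t$ and sum over $t$. $\square$

### B.2 Proof of Theorem 3.2

We may assume $N\le K-2$, since otherwise the bound is trivial. Work on the event of Lemma 4.1. All classes occur and every tree has fewer than $K$ leaves, so $\gamma_0\le\gamma_t<1$ for all $t$.

Put $\theta=\gamma_0/4$. Let $\psi$ equal $0$ on $(-\infty,-\theta]$, equal $1$ on $[0,\infty)$, and be linear in between. Let $\mathcal T$ be the class of $\pm1$-valued trees with at most $N$ inner nodes. Writing trees in prefix notation gives $|\mathcal T|\le(M+D+2)^{2N+1}$. Assume also the event of (F2) with $\varepsilon=1/K$. The total failure probability is at most $4/K$.

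Fix a run and a time $T$, and let $\mathbf F=\mathbf f^{(T)}/A_T$. Each $F_j$ lies in the convex hull of $\mathcal T$. A correct sign prediction requires $F_{c(a)}(e(a),z)\ge0$. Replace $e(a)$ by an independent $e(a')$ and apply Lemma 4.2. This gives
$$\operatorname{acc}_{\rm sign}(\mathbf f^{(T)})\le\mathbb E\psi\big(F_{c(a)}(e(a),z)\big)\le\operatorname{avg}_j\mathbb E\psi(F_j(x))+\frac{4N}{M\theta}.$$

On the sample, bound $\psi(F_j(x_i))$ by $1$ when $j=c_i$, and by $\exp(\theta A_T+f^{(T)}_j(x_i))$ otherwise. By (2.1), $e^{\theta A_T}\le R_T^{-1/2}$. With (2.2) we obtain
$$\operatorname{avg}_{i,j}\psi(F_j(x_i))\le\frac1K+e^{\theta A_T}R_T\le\frac1K+\sqrt2\,K^{-1/4}.$$
Applying (F2) to each $F_j$ now gives
$$\operatorname{acc}_{\rm sign}(\mathbf f^{(T)})\le\frac{4N}{M\theta}+\frac2\theta\sqrt{\frac{2\ln|\mathcal T|}n}+\sqrt{\frac{\ln K}{2n}}+\frac1K+\sqrt2\,K^{-1/4}.$$
Substituting $\theta=\frac1{40}\sqrt{K/n}$ and $M=rK$ proves the theorem. $\square$

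### B.3 Proof of Theorem 3.3

The hypotheses imply that $M,n,D$ are polynomially bounded in $K$, that $m/\ln K\to\infty$, and that $2m\le D$. Constants may depend on the exponent bounding $r$. **All asymptotic estimates below are uniform in the run and in $T$.**

#### B.3.1 Properties of the Sample

Define
$$\zeta_{j0}=\frac{n_j}m-1,\qquad \zeta_{jk}=\frac{S_{jk}}m\quad(k\in[D]),\qquad q=\big\lfloor\sqrt{m/\ln K}\big\rfloor.$$
Note that $q\to\infty$.

**Lemma B.1.** With probability $1-o(1)$, the conclusion of Lemma 4.1 and all of the following hold.

- **(E1)** Each category occurs between $n/(2M)$ and $2n/M$ times.
- **(E2)** We have $|\zeta_{jk}|\le C\sqrt{\ln K/m}$ for all $j$ and $0\le k\le D$. Moreover, $\operatorname{avg}_j|\zeta_{j0}|\le2/\sqrt m$, and $\operatorname{avg}_j\zeta_{jk}^2\le8/m$ for all $k\in[D]$.
- **(E3)** For distinct $k,k'\in[D]$, we have $|\operatorname{avg}_j\zeta_{jk}|\le K^{-1/4}/\sqrt m$ and $|\operatorname{avg}_j\zeta_{jk}\zeta_{jk'}|\le K^{-1/4}/m$.
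- **(E4)** For every $b\in\mathbb R$ and $w\in\mathbb R^D$, at least $n/13$ examples satisfy $|b+\langle w,z_i\rangle|\ge\frac12(b^2+\|w\|^2)^{1/2}$.
- **(E5)** For every class $j$, the matrix with rows $(z_i)_{c_i=j}$ has operator norm at most $C\sqrt D$. For every $w$ with at most $q$ nonzero entries, at least $m/8$ examples of class $j$ satisfy $\langle w,z_i\rangle\le0$.

*Proof.* Chernoff's bounds give (E1) and the bound on each $|\zeta_{j0}|$. The sum $\sum_j|n_j-m|$ has mean at most $K\sqrt m$, and changing one example changes it by at most $2$. By McDiarmid's inequality, it exceeds $2K\sqrt m$ with probability at most $e^{-K/2}$. From now on, condition on categories satisfying these bounds.

Hoeffding's inequality gives the bound on each remaining $|\zeta_{jk}|$. For a standard Gaussian $\Gamma$,
$$\mathbb Ee^{S_{jk}^2/(8m)}=\mathbb Ee^{\Gamma S_{jk}/(2\sqrt m)}\le\mathbb Ee^{\Gamma^2/4}=\sqrt2.$$
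Hence $\mathbb P[\sum_jS_{jk}^2>8mK]\le(\sqrt2/e)^K$, and a union bound completes (E2).

Given the magnitudes $|\zeta_{jk}|$ for $k\ge1$, their signs are independent and uniform. By Hoeffding's inequality and a union bound, the two averages in (E3) are $O(\ln K/\sqrt{mK})$ and $O(\ln^{3/2}K/(m\sqrt K))$, respectively. This proves (E3).

For uniform $z$, the variable $X=b+\langle w,z\rangle$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P[X^2\ge\frac12\mathbb EX^2]\ge1/12$. The sets in (E4) are unions of two halfspaces, so their VC dimension is $O(D)=o(n)$. Thus (F3) gives (E4).

The norm bound in (E5) follows from (F4) with $u=\sqrt D$. For the other claim, fix a class and a support of size $q$. The halfspaces $\{\langle w,z\rangle\le0\}$ have probability at least $1/2$ and VC dimension at most $q+1=o(m)$. By (F3) with $u=1/8$, they all contain at least $n_j/4\ge m/8$ examples of the class, except with probability $e^{-m/64}$. There are at most $KD^q=e^{o(m)}$ choices of class and support. $\square$

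We fix a sample with these properties for the rest of the proof.

#### B.3.2 The First Round and the Score Decomposition

The first round minimizes the number of incorrect entries of $\mathbf Y$. For large $K$, the candidates perform as follows with their best votes.

- The constant classifier $-\mathbf 1$ makes $n$ errors.
- The stump of a category occurring $\nu\ge1$ times makes $n_j-\nu$ errors in its own column $j$, and $n_l+\nu$ in every other column $l$. The total is $n+(K-2)\nu>n$.
- By (E3), a random bit takes each value at least $n/4$ times. Its stump makes at least $n/4-n_j>n_j$ errors in every column $j$.

Therefore $\mathbf u_1\equiv-\mathbf 1$ and $\alpha_1=\frac12\ln(K-1)$. The matrix $\mathbf W^{(2)}$ has entries $\frac1{2n}$ on true labels and $\frac1{2n(K-1)}$ on false labels, which are Kégl's initial weights. The first round does not affect the argmax. For both initializations it therefore suffices to study $\mathbf f=\mathbf f^{(T)}-\mathbf f^{(1)}$.

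Put $\tau=T-1$, $A=A_T-\alpha_1$, $\kappa=\gamma_0A$ and $s=A/M$. As in (2.1),
$$\sum_{i,j}W^{(2)}_{ij}e^{-Y_{ij}f_j(x_i)}\le e^{-\kappa/2}.\tag{B.1}$$
Since $\alpha_t\ge\gamma_0$ and $m\le D=o(M^2)$, we also have
$$\kappa\ge\frac\tau{100m},\qquad s=\frac{10\kappa\sqrt m}M=o\big(\kappa\sqrt{m/D}\big)=o(\kappa).\tag{B.2}$$

Let $\beta_a$ be the total coefficient of the rounds that use category coordinate $a$. Setting all category coordinates to $-1$ defines the affine functions
$$g_j(z)=f_j(-\mathbf 1,z)=b_j+\langle w_j,z\rangle .$$
By construction and (E1),
$$|f_j(e(a),z)-g_j(z)|\le2\beta_a,\qquad \operatorname{avg}_a\beta_a\le s,\qquad \operatorname{avg}_i\beta_{a_i}\le2s,\tag{B.3}$$
$$\max_j|b_j|+\sum_k\max_j|w_{jk}|\le A.\tag{B.4}$$
In particular, if the argmax prediction at $(e(a),z)$ is correct, then
$$\max_jg_j(z)\le g_{c(a)}(z)+4\beta_a.\tag{B.5}$$

Set $\omega=(\ln K)^{1/4}$. We show that $\operatorname{acc}_{\max}(\mathbf f)=o(1)$ in each of three cases.

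#### B.3.3 The Case $\tau\le\sqrt K$

For fixed $z$, all categories with $\beta_a=0$ receive the same prediction. It is correct for at most $r$ of them. At most $\tau$ other categories remain, so $\operatorname{acc}_{\max}(\mathbf f)\le(r+\tau)/M=o(1)$.

#### B.3.4 The Case $\tau>\sqrt K$ and $\kappa\le\omega$

Let $\mathcal U\subseteq[D]$ be the set of random bits used so far, so $|\mathcal U|\le\tau$. Define $\xi_j\in\mathbb R^D$ by $\xi_{jk}=\zeta_{jk}$ for $k\in\mathcal U$, and $\xi_{jk}=0$ otherwise. Put
$$d_j=\langle w_j,\xi_j\rangle,\qquad \sigma_j=(b_j^2+\|w_j\|^2)^{1/2},\qquad \rho=\sqrt{\omega\kappa}.$$
In this case (B.2) gives $1/m\le100\kappa K^{-1/2}$. By (E2),
$$\max_{j,\ 0\le k\le D}|\zeta_{jk}|=O\big(K^{-1/4}\sqrt{\kappa\ln K}\big).\tag{B.6}$$

**Step 1: The mean margin is of order $\kappa$.** Let $\Delta=\sum_{i,j}W^{(2)}_{ij}Y_{ij}f_j(x_i)$. Jensen's inequality and (B.1) give $\Delta\ge\kappa/2$. Moreover,
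$$\begin{aligned}\frac{2(K-1)}K\Delta&=\operatorname{avg}_i\big(f_{c_i}(x_i)-\operatorname{avg}_jf_j(x_i)\big)\\&=\operatorname{avg}_jd_j+\operatorname{avg}_jb_j\zeta_{j0}-\big\langle\operatorname{avg}_jw_j,\operatorname{avg}_j\xi_j\big\rangle+O(s)\\&=\operatorname{avg}_jd_j+\operatorname{avg}_jb_j\zeta_{j0}+o(\kappa).\end{aligned}\tag{B.7}$$
The second line replaces $f_j$ by $g_j$ using (B.3). The third uses (B.2), and bounds the inner product by $AK^{-1/4}/\sqrt m=10\kappa K^{-1/4}$ using (E3) and (B.4).

Minkowski's inequality, (E2) and (B.4) give
$$\big(\operatorname{avg}_jd_j^2\big)^{1/2}\le A\sqrt{8/m}\le30\kappa.\tag{B.8}$$
Also $|\operatorname{avg}_jb_j\zeta_{j0}|\le2A/\sqrt m=20\kappa$. Hence $\Delta=O(\kappa)$.

**Step 2: Typical scores are small.** Let $\eta(u)=\min\{u^2,|u|\}$. For every real $u$ we have $e^u\ge1+u+\eta(u)/3$. The left side of (B.1) is at most $1$, so
$$\sum_{i,j}W^{(2)}_{ij}\,\eta(f_j(x_i))\le3\Delta=O(\kappa).$$

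Fix $j$ and take the $n/13$ examples supplied by (E4) for $g_j$. Discard those of class $j$, of which there are at most $2n/K$. Discard also those with $\beta_{a_i}>200s$, of which there are at most $n/100$ by (B.3). For large $K$ at least $n/20$ examples remain, and each satisfies
$$|f_j(x_i)|\ge p_j:=\max\{\sigma_j/2-400s,\,0\}.$$
It follows that $\operatorname{avg}_j\eta(p_j)=O(\kappa)$. Since $p_j\le\sqrt{\eta(p_j)}+\eta(p_j)$ and $\kappa\le\omega$,
$$\operatorname{avg}_j\sigma_j=O(\sqrt\kappa+\kappa)=O(\rho).\tag{B.9}$$

**Step 3: Many scores correlate with their own class means.** By (B.6) and (B.9), $\operatorname{avg}_jb_j\zeta_{j0}=o(\kappa)$. Thus (B.7) gives $\operatorname{avg}_jd_j\ge\kappa/2$ for large $K$. By (B.8) and the Cauchy–Schwarz inequality, at least a fraction $120^{-2}$ of the classes have $d_j\ge\kappa/4$.

By (E2) and (B.2), $\operatorname{avg}_j\|\xi_j\|^2\le8\tau/m\le800\kappa$. Applying Markov's inequality to this bound and to (B.9), we find a set $J$ of $\Omega(K)$ classes with
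$$d_j\ge\kappa/4,\qquad\sigma_j=O(\rho),\qquad\|\xi_j\|^2=O(\kappa)\qquad(j\in J).\tag{B.10}$$
Furthermore, (E2), (E3) and $\tau>\sqrt K$ give
$$\operatorname{avg}_{j,l\in[K]}\langle\xi_j,\xi_l\rangle^2=\sum_{k,k'\in\mathcal U}\big(\operatorname{avg}_j\zeta_{jk}\zeta_{jk'}\big)^2\le\frac{64\tau+\tau^2K^{-1/2}}{m^2}=O(\kappa^2K^{-1/2}).$$
Since $|J|=\Omega(K)$, we conclude that
$$\operatorname{avg}_{j,l\in J}|\langle\xi_j,\xi_l\rangle|=O(\kappa K^{-1/4}).\tag{B.11}$$

**Step 4: Some score is large on a fresh point.** Put $\lambda=\omega/\sqrt\kappa$ and $h=\omega\sqrt\kappa/8$. Then $\rho=o(h)$, and $\lambda|\xi_{jk}|=o(1)$ by (B.6). For $j\in J$, let $Q_j$ be the product distribution on $\{\pm1\}^D$ with mean $\lambda\xi_j$. Let $Q=\operatorname{avg}_{j\in J}Q_j$, and let $Q_0$ be the uniform distribution.

By (B.10), under $Q_j$ the score $g_j$ has mean $b_j+\lambda d_j\ge2h-O(\rho)$ and variance $O(\rho^2)$. Chebyshev's inequality gives $Q_j[g_j<h]=o(1)$. Consequently $Q[\max_lg_l<h]=o(1)$.

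We next compare $Q$ with $Q_0$. Using $1+u\le e^u$ and $e^u-1\le|u|e^{|u|}$, followed by (B.10) and (B.11),
$$\begin{aligned}\mathbb E_{Q_0}\Big(\frac{dQ}{dQ_0}-1\Big)^2&=\operatorname{avg}_{j,l\in J}\prod_k(1+\lambda^2\xi_{jk}\xi_{lk})-1\\&\le\operatorname{avg}_{j,l\in J}\big(e^{\lambda^2\langle\xi_j,\xi_l\rangle}-1\big)\le e^{O(\omega^2)}\,O(\omega^2K^{-1/4}).\end{aligned}$$
This is $o(1)$ because $\omega^2=\sqrt{\ln K}$. The total variation distance between $Q$ and $Q_0$ is therefore $o(1)$, and $Q_0[\max_lg_l<h]=o(1)$.

Finally, $\mathbb E_{Q_0}|g_j|\le\sigma_j$ and $s=o(\kappa)=o(\rho)$. By (B.5), Markov's inequality and (B.9),
$$\operatorname{acc}_{\max}(\mathbf f)\le Q_0[\max_lg_l<h]+\frac{\operatorname{avg}_j\sigma_j+4s}h=o(1).$$

#### B.3.5 The Case $\kappa>\omega$

**Step 1: Most pairs of classes are separated on the sample.** The left side of (B.1) is the average of $\frac12(e^{-f_{c_i}(x_i)}+e^{f_j(x_i)})$ over pairs $(i,j)$ with $j\ne c_i$. By the inequality of arithmetic and geometric means,
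$$\operatorname{avg}_{(i,j):j\ne c_i}e^{-(f_{c_i}(x_i)-f_j(x_i))/2}\le e^{-\kappa/2}.$$
So at most a fraction $e^{-\kappa/4}=o(1)$ of these pairs have $f_{c_i}(x_i)-f_j(x_i)\le\kappa/2$. At most a fraction $32s/\kappa=o(1)$ of the examples have $4\beta_{a_i}>\kappa/4$. By (B.3), all but an $o(1)$ fraction of the pairs therefore satisfy
$$g_{c_i}(z_i)-g_j(z_i)>\kappa/4.$$

Call two distinct classes $j,l$ *separated* if at most $m/16$ examples of class $j$ violate $g_j-g_l>\kappa/4$, and at most $m/16$ examples of class $l$ violate $g_l-g_j>\kappa/4$. By Markov's inequality, all but $o(K^2)$ pairs of classes are separated.

**Step 2: Separated classes rarely tie.** Fix a separated pair and write $w_j-w_l=w'+w''$. Here $w'$ keeps the $q$ entries of largest absolute value and $w''$ keeps the rest. Applying (E5) to $w'$ and $-w'$, we obtain sets $I$ and $I'$ of at least $m/16$ examples each, from classes $j$ and $l$ respectively, such that
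$$\langle w',z_i\rangle\le0,\quad (g_j-g_l)(z_i)>\kappa/4\qquad(i\in I),$$
$$\langle w',z_{i'}\rangle\ge0,\quad (g_j-g_l)(z_{i'})<-\kappa/4\qquad(i'\in I').$$
Subtracting gives $\langle w'',z_i-z_{i'}\rangle>\kappa/2$. Average over $I$ and $I'$. By the Cauchy–Schwarz inequality and the operator norm bound in (E5), the average is at most $8C\sqrt{D/m}\,\|w''\|$. Hence
$$\|w''\|=\Omega\big(\kappa\sqrt{m/D}\big).\tag{B.12}$$

For every closed interval $B$ of length $\ell$,
$$\mathbb P_z[g_j(z)-g_l(z)\in B]\le q^{-1/2}+\frac{3\ell}{\|w''\|}.\tag{B.13}$$
Indeed, if $\|w''\|_\infty>\ell$, then the $q$ entries kept in $w'$ exceed $\ell$ in absolute value, and the first part of (F5) applies. Otherwise, condition on those $q$ coordinates and apply the second part of (F5) to $w''$.

**Step 3: Correct predictions require ties.** Draw independent categories $a,a'$ and one common $z$. By Jensen's inequality, $\operatorname{acc}_{\max}(\mathbf f)^2$ is at most the probability that both $(e(a),z)$ and $(e(a'),z)$ are classified correctly. On this event, (B.5) gives
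$$g_{c(a)}(z)-g_{c(a')}(z)\in[-4\beta_a,\,4\beta_{a'}].$$
The interval has expected length at most $8s$, and the two classes are separated with probability $1-o(1)$. By (B.12), (B.13) and (B.2),
$$\operatorname{acc}_{\max}(\mathbf f)^2\le o(1)+q^{-1/2}+O\Big(\frac s{\kappa\sqrt{m/D}}\Big)=o(1).$$

The three cases cover every $T$, which proves Theorem 3.3. $\square$

### B.4 Proof of Theorem 3.4

Every tree has fewer than $K$ leaves, so all edges are less than $1$. Put $\Lambda=-\ln R_T$. By (2.2) and $K\ge16$, we have $\Lambda\ge\frac14\ln K\ge\ln2$.

Let $f_+$ and $f_-$ be the averages of $f^{(T)}_j(x_i)$ over the true and false labels, respectively. Zero training error gives $f_+\ge0$. Jensen's inequality gives $(1-1/K)e^{f_-}\le R_T$, so
$$-f_-\ge\Lambda-\ln(16/15)\ge0.9\Lambda.$$
The sample contains each category once. Hence Lemma 4.2 yields
$$\frac{4NA_T}M\ge\mathbb E_{a,a'}\big[f^{(T)}_{c(a)}(e(a))-f^{(T)}_{c(a)}(e(a'))\big]=\Big(1-\frac1K\Big)(f_+-f_-)\ge0.8\Lambda.$$
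Thus $A_T\ge M\Lambda/(5N)$.

In the other direction, put $\ell_t=\ln\cosh\alpha_t$. Then $\sum_t\ell_t=\Lambda$ and $\ell_t\ge\gamma_t^2/2$, and
$$\alpha_t=\ell_t+\ln(1+\gamma_t)\le\ell_t+\sqrt{2\ell_t}.$$
Summing gives $A_T\le\Lambda+\sqrt{2T\Lambda}$. Since $M\ge10N$, the two bounds imply $\sqrt{2T\Lambda}\ge M\Lambda/(10N)$. Therefore
$$T\ge\frac{M^2\Lambda}{200N^2}\ge\frac{r^2K^2\ln K}{800N^2}.\qquad\square$$

## C Proof of the Upper Bounds

*Proof of Theorem 3.5.* Applying Assumption 2.1 to each column shows that AdaBoost.MH always has edge at least $\delta$. For the factorized algorithm, apply the assumption to a column of weight at least $1/K$, and choose the other votes so that their columns contribute nonnegatively. This gives edge at least $\delta/K$.

Let $\gamma$ be the relevant edge bound, and let $\mathcal G$ be the relevant class of vector-valued classifiers. Thus $|\mathcal G|\le|\mathcal H|^K$ for AdaBoost.MH, and $|\mathcal G|\le2^K|\mathcal H|$ for the factorized algorithm.

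For $T\ge4\ln(nK)/\gamma^2$, inequality (2.1) gives $R_T\le(nK)^{-2}$. Hence
$$e^{-Y_{ij}f_j^{(T)}(x_i)}\le nKR_T\le\sqrt{R_T}\le e^{-\gamma A_T/4}.$$
So $\mathbf F=\mathbf f^{(T)}/A_T$ lies in the convex hull of $\mathcal G$, and all its training margins are at least $\theta=\gamma/4$. If the algorithm stops with edge $1$, its output has the same two properties.

Let $\widehat{\mathbf F}$ be the average of $L=\lceil8\theta^{-2}\ln(8nK)\rceil$ independent draws from the convex combination defining $\mathbf F$. Call $x$ *exceptional* if $\|\widehat{\mathbf F}(x)-\mathbf F(x)\|_\infty\ge\theta/2$. By Hoeffding's inequality, each $x$ is exceptional with probability at most $2Ke^{-L\theta^2/8}\le1/(4n)$. A union bound and Markov's inequality give a choice of $\widehat{\mathbf F}$ for which no training point is exceptional and the exceptional set has probability at most $1/(2n)$.

For this choice, the set $\{(x,\mathbf y):\min_jy_j\widehat F_j(x)\le\theta/2\}$ contains no training example. It contains every non-exceptional example on which the sign predictor errs. There are at most $|\mathcal G|^L$ sets of this form. With probability at least $1-1/(nK)$, each of them that misses the sample has probability at most $(L\ln|\mathcal G|+\ln(nK))/n$. Consequently
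$$1-\operatorname{acc}_{\rm sign}(\mathbf f^{(T)})\le C\,\frac{\ln|\mathcal G|\,\ln(nK)}{\gamma^2n}.$$
Substituting the two choices of $(\gamma,\mathcal G)$ completes the proof. $\square$

## D Other Missing Proofs

*Proof of Proposition 3.1.* For the first claim, every example satisfies
$$y_j=(r-1)+\sum_{a':c(a')=j}e(a)_{a'}.$$
Thus each column of $\mathbf Y$ is a sum of $2r-1$ stumps. Under any distribution on the sample, their edges sum to $1$, so one of them has edge at least $1/(2r-1)$.

For the second claim, all classes occur except with probability $Ke^{-n/K}\le1/K$. Some stump $\pm z_k$ agrees with an entire column of $\mathbf Y$ with probability at most $2KD2^{-n}$. Outside these events, and because $K\ge3$, the only stump that agrees with column $j$ is the category coordinate of class $j$. AdaBoost.MH selects these $K$ stumps in its first round. They have edge $1$ and are correct on every test example.

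For the third claim, let $G_{ii'}=\langle z_i,z_{i'}\rangle/D$. By Hoeffding's inequality, all off-diagonal entries of $G$ have absolute value at most $1/(2n)$, except with probability $n^2e^{-D/(8n^2)}\le n^{-2}$. For any labeling $y$ and distribution $p$, put $u_i=p_iy_i$. Then
$$\max_k\Big(\sum_iu_iz_{ik}\Big)^2\ge u^\top Gu\ge\|u\|^2-\frac{\|u\|_1^2}{2n}\ge\frac1{2n}.$$
So some stump $\pm z_k$ has edge at least $1/\sqrt{2n}$. $\square$
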